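# The Exact Reach of the Prior in Bernstein–von Mises for Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Nair and Janson proved a Bernstein–von Mises (BvM) theorem for adaptive linear Gaussian regression under the Lai–Wei condition $\log\lambda_{\max}=o(\lambda_{\min})$ on the Fisher information. We determine how far this condition can be relaxed. We work in fixed dimension $p\ge2$, with known noise variance and $\lambda_{\min}\to\infty$, in the worst case over sampling rules.

If $\log\lambda_{\max}/\lambda_{\min}\to\gamma$, then BvM holds for every prior density in $L^q$ that is continuous and positive within distance $\sqrt{(1+1/q)(p-1)\gamma}$ of the true parameter. No smaller radius suffices. For Gaussian priors the threshold is instead $\log\lambda_{\max}=o(\lambda_{\min}^2)$. If covariates are bounded and $\log\lambda_{\max}/\lambda_{\min}^2\to\gamma$ almost surely, the largest limiting total variation error under the standard Gaussian prior is exactly $\operatorname{erf}\big(\sqrt{(p-1)\gamma}/3\big)$. Laplace and Student priors need no growth condition.

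Finally, for a class of bounded-gain linear controllers, Gaussian priors wash out on every linear system, stabilizable or not, if the exploration variance is bounded and decays more slowly than $t^{-1/2}$. At the rate $t^{-1/2}$ they can fail to wash out.

## 1 Introduction

A posterior is computed in the same way whether or not the covariates were chosen adaptively. Whether the prior eventually stops mattering, however, does depend on how they were chosen. Du, Nair and Janson [7] showed that in adaptive linear Gaussian regression, the posterior approaches the normal distribution centered at the maximum likelihood estimator (MLE) if

$$\lambda_{\min}\to\infty\qquad\text{and}\qquad\log\lambda_{\max}=o(\lambda_{\min}).\tag{1}$$

Here $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of the Fisher information. The prior only needs to be continuous and positive at the true parameter.

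Condition (1) excludes important cases. Low-regret algorithms often explore some direction only $O(\log n)$ times, and in an unstabilizable control system $\lambda_{\max}$ can grow exponentially. The authors of [7] weaken (1) for bandits with a block structure. For general covariates, they describe two ways in which BvM might fail without it: the MLE could be inconsistent, or an unbounded prior could attract the posterior to a wrong value. They do not construct a failure of BvM. In their simulations of an unstabilizable system with a Gaussian prior, BvM appears to hold.

**Contributions.** We find the exact growth condition for several classes of priors.

- Section 3 treats the boundary case $\log\lambda_{\max}\sim\gamma\lambda_{\min}$. Both mechanisms suggested in [7] occur, and they compound. An unbounded prior can pull the posterior $\sqrt2$ times farther from the truth than any sampling rule can pull the MLE, and no farther.
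- Section 4 shows that for priors with tails $\exp(-\|\beta\|^s)$, $s>1$, the threshold is $\log\lambda_{\max}=o(\lambda_{\min}^{s/(s-1)})$. For bounded covariates and an almost sure growth condition, we compute the exact worst-case error at the threshold. This requires a least squares bound that is sharper than the usual self-normalized one.
- Section 5 covers the unstabilizable systems simulated in [7] and identifies $t^{-1/2}$ as the critical exploration variance.

The positive results hold at every parameter. Each counterexample uses a sampling rule tuned to the true parameter, and it fails along the whole sequence of sample sizes.

**Notation and Terminology.** A *sampling rule* chooses $x_t\in\mathbb R^p$ from the past data and independent randomization. We then observe $y_t=x_t^\top\beta_0+\epsilon_t$, where $\epsilon_t\sim\mathcal N(0,1)$ is independent of the past and of $x_t$. Any known noise variance reduces to this case by rescaling the data. Write

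$$V_n=\sum_{t\le n}x_tx_t^\top,\qquad \lambda_n=\lambda_{\min}(V_n),\qquad L_n=\log\lambda_{\max}(V_n).$$

Let $\hat\beta_n$ be the MLE and $\varphi_n$ the density of $\mathcal N(\hat\beta_n,V_n^{-1})$. For a prior density $\pi$, the posterior density is proportional to $\pi\varphi_n$. Define

$$D_n(\pi)=\big\|\pi(\cdot\mid\text{data})-\mathcal N(\hat\beta_n,V_n^{-1})\big\|_{\rm TV},$$

with $D_n(\pi)=1$ if $V_n$ is singular. The prior *washes out* if $D_n(\pi)\to0$.

For $r\ge1$ and $0\le\gamma<\infty$, condition $\mathrm G(r,\gamma)$ means

$$\lambda_n\to\infty\qquad\text{and}\qquad (L_n/\lambda_n^r-\gamma)_+\to0,$$

almost surely or in probability as specified. Thus (1) is $\mathrm G(1,0)$. Throughout, $\Gamma=(p-1)\gamma$, and $B(\rho)$ is the closed ball of radius $\rho$ around $\beta_0$.

## 2 Background

Condition (1) comes from Lai and Wei [10], who proved that its almost sure form makes least squares consistent. Their Example 1, which builds on Lai and Robbins [9], has $p=2$, $\lambda_n\asymp L_n$, and an MLE converging to a wrong value. Our sampling rule extends that example. Related lower bounds for adaptive estimation appear in [8, 11], and the underlying self-normalized upper bounds in [1, 3, 6]. Much recent work concerns stability of the design and frequentist inference [4, 15].

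Inconsistency of the MLE does not by itself contradict BvM, because the posterior may follow the MLE to its wrong limit. What matters is how the prior behaves where the likelihood ends up. For a single extreme observation, the role of the prior's tails is classical [5, 13]. Vollmer [18] gives a nonadaptive example in which a prior concentrated on a thin set makes the posterior inconsistent. We know of no earlier sharp condition for washing out under general adaptive covariates.

## 3 BvM at the Lai–Wei Boundary

Under (1), only the behavior of the prior near $\beta_0$ matters. At the boundary of (1), its behavior on a ball matters. For $1\le q\le\infty$, put

$$R_q=\sqrt{(1+1/q)(p-1)\gamma}.$$

**Theorem 1.** *Assume the following conditions:*

1. *$\mathrm G(1,\gamma)$ holds almost surely (resp. in probability).*
2. *$\pi\in L^q(\mathbb R^p)$, and $\pi$ is continuous and positive at every point of $B(R_q)$.*

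*Then $D_n(\pi)\to0$ almost surely (resp. in probability).*

Every density belongs to $L^1$, so the case $q=1$, $\gamma=0$ is Theorem 1 of [7]. The next result shows that the radius is exact.

**Theorem 2.** *Fix $p\ge2$, $\beta_0$, $\gamma>0$ and $1\le q\le\infty$. There is a sampling rule with uniformly bounded covariates for which, almost surely,*

$$\lambda_n\to\infty,\qquad L_n/\lambda_n\to\gamma,\qquad \|\hat\beta_n-\beta_0\|\to R_q/(1+1/q).$$

*For every $0<\rho<R_q$, there is a compactly supported prior density $\pi\in L^q$, constant and positive on $B(\rho)$, such that $D_n(\pi)\to1$ almost surely under this rule. If $q=\infty$, every prior density supported in $B(\rho)$ satisfies $D_n(\pi)\to1$.*

In particular, for the priors allowed in [7], the $o(\lambda_{\min})$ in (1) cannot be replaced by $\gamma\lambda_{\min}$ for any $\gamma>0$. The case $q=\infty$, $p=2$ is little more than Lai and Wei's example. Finite $q$ behaves differently. For $q=1$, the MLE stops at distance $R_1/2$, while the posterior can be pushed out to any distance below $R_1=\sqrt2R_\infty$. By Lemma 1, the MLE itself can never settle beyond $R_\infty$.

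The proofs are in Appendices A.1 and A.2. The construction is Algorithm 1. With $p=2$, constant gain and no holding blocks, it is essentially the rule in [10, Example 1].

> **Algorithm 1: Steered Sampling**
>
> **Input:** $\beta_0$, bounded deterministic gains $c_k\ge0$, and disjoint holding blocks $(a_j,b_j]$, possibly none.
>
> Round $k$ takes $p-1$ observations, with covariates $e_i+z_{i,k}e_p$ for $i=1,\dots,p-1$. Let $\epsilon_{i,k}=y-x^\top\beta_0$ be the corresponding errors. Bars denote averages over rounds $1,\dots,k$, and $\omega_k=(1+\sum_i\bar z_{i,k}^2)^{1/2}$. Set $z_{i,1}=0$. For $k\ge2$:
>
> - **Steer** if $k$ is in no holding block. Set $z_{i,k}=\bar z_{i,k-1}-c_k\omega_{k-1}[\bar\epsilon_{i,k-1}]$, where the brackets denote clipping at $\pm k^{-1/2}\log k$.
> - **Hold** if $k\in(a_j,b_j]$. Set $z_{i,k}=g_{i,j}$, a point of $a_j^{-1/2}\mathbb Z$ nearest to $\bar z_{i,a_j}$.

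The resulting likelihood is a thin needle pointing at $\beta_0$. Steering slides its center away from $\beta_0$, but it also randomizes its direction. Holding makes the needle thinner while its direction stays fixed. The possible directions then form a sparse set, on which an $L^q$ prior can be large. The optimal rule steers for a fraction $q/(q+1)$ of logarithmic time.

## 4 BvM for Gaussian and Other Smooth Priors

Beyond the boundary of (1), the MLE can escape to infinity. The prior then washes out provided its logarithm is nearly constant across one standard error around the MLE.

**Theorem 3.** *Let $s\ge1$. Assume the following conditions:*

1. *$\pi$ is positive and bounded, and for some $C$ and all $\beta,\beta'$,*
$$|\log\pi(\beta)-\log\pi(\beta')|\le C(1+\|\beta\|+\|\beta'\|)^{s-1}\|\beta-\beta'\|.$$
2. *$\lambda_n\to\infty$ and, if $s>1$, $L_n/\lambda_n^{s/(s-1)}\to0$, almost surely (resp. in probability).*

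*Then $D_n(\pi)\to0$ almost surely (resp. in probability).*

Laplace and Student priors have $s=1$, so they wash out whenever $\lambda_n\to\infty$. Nondegenerate Gaussian priors have $s=2$. With bounded covariates they therefore wash out whenever $\lambda_n/\sqrt{\log n}\to\infty$, which includes logarithmic exploration.

The exponent $s/(s-1)$ is sharp, and we can compute the error at the threshold.

**Theorem 4.** *Fix $p\ge2$, $\beta_0$, $s>1$, $\tau>0$ and $\gamma>0$. Let $\pi(\beta)\propto\exp\{-\|\beta\|^s/(s\tau^s)\}$, and put*

$$r=\frac{s}{s-1},\qquad \kappa=\frac{2\sqrt{r(p-1)\gamma}}{r+1},\qquad D_*=\operatorname{erf}\Big(\frac{\kappa^{s-1}}{2\sqrt2\,\tau^s}\Big).$$

*(a) If $\sup_t\|x_t\|<\infty$ and $\mathrm G(r,\gamma)$ hold almost surely, then $\limsup_nD_n(\pi)\le D_*$ almost surely.*

*(b) There is a sampling rule with uniformly bounded covariates for which, almost surely,*

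$$\lambda_n\to\infty,\qquad L_n/\lambda_n^r\to\gamma,\qquad\|\hat\beta_n\|\to\infty,\qquad D_n(\pi)\to D_*.$$

For the prior $\mathcal N(0,\tau^2I)$, this gives

$$D_*=\operatorname{erf}\Big(\frac{\sqrt{(p-1)\gamma}}{3\tau^2}\Big).$$

The proofs are in Appendices A.3 and A.4. The standard self-normalized bound would only give $\sqrt8$ in place of $3$. That bound uses the growth condition at time $n$ alone. Lemma 5 uses it at all earlier times as well, which improves the squared error by the factor $4r/(r+1)^2$. Algorithm 1 with slowly decreasing gains attains the improved bound.

**Remark.** The rule in Theorem 4(b) with $s>2$ has $1<r<2$. Under it, every nondegenerate Gaussian prior washes out by Theorem 3, while the posterior escapes to infinity. Under the rule with $s=2$, a Laplace prior washes out and the Gaussian prior does not. The two posteriors then have limiting total variation distance $D_*$, although the information diverges in every direction.

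## 5 BvM on the Linear Quadratic Regulator

Consider a linear system with a fixed initial state $X_1$ and dynamics

$$X_{t+1}=AX_t+BU_t+\epsilon_t,\qquad U_t=K_tX_t+\sigma_t\zeta_t.$$

The $\epsilon_t$ and $\zeta_t$ are independent standard Gaussian vectors, and the parameter is $(A,B)$. Treating each coordinate of $X_{t+1}$ as one observation puts this in our model, as in [7]. In this section $n$ counts transitions.

Call the controller *regular* if:

- the sequence $\sigma_t\geq 0$ is deterministic and bounded, and $\|K_t\|\le\bar K$ for a constant $\bar K$;
- $K_t$ is one of two matrices of norm at most $\bar K$, both determined before $X_t$ is observed. The choice between them may depend on $X_t$.

The noisy certainty equivalent controller of Wang and Janson [20] has this form, with an estimated gain and a fallback gain. With the hyperparameters considered in [7], its exploration variance is a multiple of $t^{b-1}\log^a t$, where $1/2\le b<1$ and $a>0$. For that controller, [7] verifies (1) only for stabilizable systems.

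**Theorem 5.**

*(a) Suppose the controller is regular and $\sqrt t\,\sigma_t^2\to\infty$. Then, for every $(A,B)$ and every nondegenerate Gaussian prior, $D_n(\pi)\to0$ almost surely.*

*(b) For the scalar system $(A,B)=(2,0)$ with $X_1=0$, there is a regular controller with $\sigma_t^2=t^{-1/2}$ such that, under the standard Gaussian prior, $D_n(\pi)$ converges in probability to an almost surely positive limit.*

The proof is in Appendix A.5. Part (a) covers that whole hyperparameter range without stabilizability. Its proof combines Theorem 3 with a small-ball argument in the style of [16]. The mechanism in part (b) resembles the inconsistency of least squares under repeated explosive roots [14].

## 6 Discussion and Future Work

The Lai–Wei condition is the right one if the prior is only known to be regular at $\beta_0$. For the priors used most often in practice, much less is needed, and the requirement depends on their tails. Washing out in these regimes implies neither consistency nor frequentist coverage.

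Our examples must be tuned to $\beta_0$. For a fixed rule with $\lambda_n\to\infty$ and Gaussian noise, least squares is consistent at Lebesgue-almost every parameter [17], though not necessarily at every parameter [12]. The thresholds above therefore describe guarantees that hold at every parameter, like those of [7].

We do not know whether Theorem 4(a) holds with the same constant for unbounded covariates. Sharp thresholds for non-Gaussian likelihoods also remain to be found.

## Appendix A Main Theorems

Write $d=p-1$, $S_n=\sum_{t\le n}x_t\epsilon_t$ and $m_n=\hat\beta_n-\beta_0=V_n^{-1}S_n$. Constants $C$ do not depend on $n$, but may be random unless stated otherwise. Lemmas 1–6 are proved in Appendix B.

If $P$ is a probability measure, $f\ge0$ and $Z=\int f\,dP\in(0,\infty)$, then

$$\|Z^{-1}fP-P\|_{\rm TV}\le\tfrac12|1-Z|+\tfrac12\int|f-1|\,dP\le\int|f-1|\,dP.\tag{2}$$

The proofs of Theorems 1 and 3 use only time-$n$ quantities and the almost sure boundedness of fixed martingales. They therefore apply along any deterministic subsequence on which the hypotheses hold almost surely. The versions in probability follow by the subsequence principle.

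### A.1 Proof of Theorem 1

Let $K=B(R_q)$. By compactness, $\inf_K\pi>0$, the density $\pi$ is bounded on $B(\rho)$ for some $\rho>R_q$, and

$$\sup\{|\pi(\beta)-\pi(b)|:b\in K,\ \|\beta-b\|\le\delta\}\to0\quad\text{as }\delta\to0.\tag{3}$$

We have $\log\det V_n\le dL_n+\log\lambda_n\le(\Gamma+o(1))\lambda_n$. If $q<\infty$, then $\rho^2q/(q+1)>\Gamma$, so Lemma 2 gives

$$\int_{B(\rho)^c}\pi\varphi_n\to0.\tag{4}$$

If $q=\infty$, then $\pi$ belongs to every $L^{q'}$. We obtain (4) by choosing a finite $q'$ with $R_{q'}<\rho$.

Let $\beta_n^*$ be the point of $K$ nearest to $\hat\beta_n$. Lemma 1 gives $\limsup\|m_n\|\le\sqrt\Gamma\le R_q$, so $\|\beta^*_n-\hat\beta_n\|\to0$. Since $\lambda_n\to\infty$, the mass of $\varphi_n$ outside any ball of fixed radius around $\beta^*_n$ tends to zero. Together with (3), (4) and boundedness on $B(\rho)$, this gives

$$\int|\pi-\pi(\beta^*_n)|\,\varphi_n\to0.$$

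Apply (2) with $f=\pi/\pi(\beta^*_n)$. ∎

### A.2 Proof of Theorem 2

**The case $q=\infty$.** Run Algorithm 1 with $c_k=\Gamma^{-1/2}$ and no holding. Lemma 3 gives $\lambda_n\sim\gamma^{-1}\log n$, $L_n\sim\log n$ and $\|m_n\|\to\sqrt\Gamma=R_\infty$. Hence $\int_{B(\rho)}\varphi_n\to0$. Any prior supported in $B(\rho)$, including the uniform one, therefore has $D_n\to1$.

**The sampling rule for $q<\infty$.** Let $\theta=q/(q+1)$, and use the holding blocks given by

$$a_j=\big\lceil e^{(j-1)^2+\theta(2j-1)}\big\rceil,\qquad b_j=\big\lceil e^{j^2}\big\rceil,\qquad j\ge1.\tag{5}$$

Set $c_k=(\theta\Gamma)^{-1/2}$ on steering rounds and $c_k=0$ on holding rounds. The sum of $1/k$ over steering rounds $k\le K$ is asymptotic to $\theta\log K$. Lemma 3 gives

$$\lambda_n\sim\gamma^{-1}\log n,\qquad L_n\sim\log n,\qquad\|m_n\|\to\sqrt{\theta\Gamma}=\theta R_q.$$

It suffices to treat $\theta R_q<\rho<R_q$.

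**The possible directions are sparse.** Bounds (9) and (11) of Lemma 3 give a deterministic $C$ such that

$$|\bar z_{i,k}-g_{i,j}|\le Cj^2b_j^{-1/2}\qquad\text{for all }k\ge b_j.\tag{6}$$

Taking $k=a_{j+1}$ shows that $|g_{i,j+1}-g_{i,j}|\le C'j^2b_j^{-1/2}$, with $C'$ deterministic.

Let $F_1$ be a finite set containing all possible values of the $g_{i,1}$. Let $F_{j+1}$ consist of the points of $a_{j+1}^{-1/2}\mathbb Z$ within distance $C'j^2b_j^{-1/2}$ of $F_j$. These sets are deterministic, and $g_{i,j}\in F_j$ always. Moreover,

$$|F_{j+1}|\le C''j^2(a_{j+1}/b_j)^{1/2}|F_j|,\qquad\text{so}\qquad \log|F_j|\le\tfrac12\theta j^2+O(j\log j).$$

**The prior.** Let $E_j$ be the set of $h$ with $\rho<\|h\|\le R_q$ such that, for some $g\in F_j^d$,

$$|h_i+g_ih_p|\le j^3b_j^{-1/2}\qquad\text{for all }i\le d.$$

Its volume is positive and satisfies

$$\operatorname{vol}E_j\le2R_q|F_j|^d\big(2j^3b_j^{-1/2}\big)^d\le\exp\{-\tfrac12d(1-\theta)j^2+o(j^2)\}.$$

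Take $\pi(\beta_0+h)$ proportional to

$$f(h)=\mathbf 1\{\|h\|\le\rho\}+\sum_{j\ge1}j^{-2}(\operatorname{vol}E_j)^{-1/q}\,\mathbf 1_{E_j}(h).$$

By the triangle inequality, $f\in L^q$. It has compact support, so it can be normalized.

**The posterior leaves the ball.** Given $n$, choose $j$ with $b_j\le\lfloor n/d\rfloor<b_{j+1}$. Then $\lambda_n\sim j^2/\gamma$, and all counts $k_i$ in Lemma 3 are at least $b_j$.

Fix $\rho<\rho_1<\rho_2<R_q$. Draw $\beta_0+h$ from $\varphi_n$, and consider the event

$$\|w_n\|h_p\in[\rho_1,\rho_2],\qquad |h_i+\bar z_ih_p-\bar\epsilon_i|\le k_i^{-1/2}\quad(i\le d),$$

in the notation of Lemma 3. Almost surely $|\bar\epsilon_i|\le Cj^2b_j^{-1/2}$. By (6), for all large $n$ this event implies $h\in E_j$.

By Lemma 3, the $p$ conditions defining the event are independent under $\varphi_n$. Each of the last $d$ has probability above $2/3$. The variable $\|w_n\|h_p$ is Gaussian with mean $\theta R_q+o(1)$ and variance $(1+o(1))/\lambda_n$. Therefore

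$$\int f(h)\varphi_n(\beta_0+h)\,dh\ge\exp\Big\{\frac{j^2}{2}\Big[\frac{d(1-\theta)}q-\frac{(\rho_2-\theta R_q)^2}{\gamma}+o(1)\Big]\Big\}.$$

We have

$$\frac{(R_q-\theta R_q)^2}{\gamma}=\frac{d(1-\theta)^2}{\theta}=\frac{d(1-\theta)}q.$$

Since $\theta R_q<\rho_2<R_q$, the bracket has a positive limit, and the integral diverges. The set $\{\|h\|\le\rho\}$ contributes at most $1$ to this integral, so the posterior mass of $B(\rho)$ tends to zero. On the other hand, $\int_{B(\rho)}\varphi_n\to1$ because $\theta R_q<\rho$. Thus $D_n(\pi)\to1$. ∎

### A.3 Proof of Theorem 3

Put $T_n=1+\|\hat\beta_n\|$ and $\delta_n=T_n^{s-1}/\sqrt{\lambda_n}$. Then $\delta_n\to0$. This is immediate for $s=1$. For $s>1$, it follows from Lemma 1 with $r=s/(s-1)$ and $\gamma=0$, since $(r-1)(s-1)=1$.

Let $f_n(z)=\pi(\hat\beta_n+V_n^{-1/2}z)/\pi(\hat\beta_n)$. If $\|z\|\le T_n\sqrt{\lambda_n}$, the regularity assumption gives $|\log f_n(z)|\le C\delta_n\|z\|$. Otherwise,

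$$\log f_n(z)\le\log\sup\pi-\log\pi(\hat\beta_n)\le CT_n^s\le C\delta_n\|z\|.$$

Thus $f_n\to1$ pointwise, and $f_n(z)\le e^{\|z\|}$ for large $n$. Dominated convergence under $\mathcal N(0,I)$ and (2) finish the proof. ∎

### A.4 Proof of Theorem 4

Under $\mathrm G(r,\gamma)$, Lemma 1 gives

$$\limsup_n\|\hat\beta_n\|^{s-1}/\sqrt{\lambda_n}\le\Gamma^{(s-1)/2}.$$

So Lemma 4 applies, and it remains to study

$$\eta_n=\|\hat\beta_n\|^{s-1}\|V_n^{-1/2}\hat v_n\|,\qquad \hat v_n=\hat\beta_n/\|\hat\beta_n\|,$$

with $\eta_n=0$ when $\hat\beta_n=0$.

**(a)** Fix $0<\delta<1$ and a finite $\delta$-net of the unit sphere. Choose $v$ in the net with $\|v-\hat v_n\|\le\delta$, and let $J_n(v)=1/(v^\top V_n^{-1}v)\ge\lambda_n$. Lemma 5 holds simultaneously for all points of the net, so

$$(1-\delta)\|\hat\beta_n\|\le v^\top\hat\beta_n\le\|\beta_0\|+|v^\top m_n|\le(\kappa+o(1))J_n(v)^{(r-1)/2}.$$

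Also, $\|V_n^{-1/2}\hat v_n\|\le J_n(v)^{-1/2}+\delta\lambda_n^{-1/2}$. Using $(r-1)(s-1)=1$, we get

$$\limsup_n\eta_n\le\Big(\frac\kappa{1-\delta}\Big)^{s-1}+\delta\,\Gamma^{(s-1)/2}.$$

Let $\delta\to0$ along a sequence.

**(b)** Run Algorithm 1 without holding and with

$$c_k^2=(rd)^{-1}\gamma^{-1/r}(\log k)^{1/r-1},\qquad k\ge2.$$

Comparing the sums in Lemma 3 with integrals gives

$$\lambda_n\sim(\gamma^{-1}\log n)^{1/r},\qquad L_n\sim\log n,\qquad\|m_n\|\sim\kappa\lambda_n^{(r-1)/2}.$$

In particular $\|\hat\beta_n\|\to\infty$. The same lemma gives $\hat v_n\to w/\|w\|$ and $\lambda_nV_n^{-1}\to ww^\top/\|w\|^2$. Hence $\eta_n\to\kappa^{s-1}$. ∎

### A.5 Proof of Theorem 5

**(a)** Let $Z_t=(X_t,U_t)$ and $G_n=\sum_{t\le n}Z_tZ_t^\top$. The Fisher information is $I\otimes G_n$. The gains are bounded and the noise terms are almost surely $O(t)$. So there is a deterministic $C_1>0$ such that, almost surely, $\|G_n\|\le e^{C_1n}$ for all large $n$. All constants in this part are deterministic.

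Put $\underline\sigma_n=\min_{n/2<t\le n}\sigma_t$. Fix a unit vector $v=(v_1,v_2)$ and a time $t\in(n/2,n]$. Condition on the history through $U_{t-1}$. For each of the two candidate gains $K$, the variable

$$v_1^\top X_t+v_2^\top(KX_t+\sigma_t\zeta_t)$$

is Gaussian with variance

$$\|v_1+K^\top v_2\|^2+\sigma_t^2\|v_2\|^2\ge c\,\underline\sigma_n^2.$$

To see the inequality, use the second term when $\|v_2\|\ge1/(2+2\bar K)$. Otherwise the first term is at least $1/4$. It follows that the conditional probability of $|v^\top Z_t|\le\delta\underline\sigma_n$ is at most $C\delta$.

If $v^\top G_nv\le n\delta^2\underline\sigma_n^2/4$, then this event occurs for at least $n/4$ times in $(n/2,n]$. When $C\delta\le1$, that has probability at most $2^n(C\delta)^{n/4}$.

Take a net of the unit sphere with mesh $e^{-C_1n}$ and at most $e^{C_2n}$ points. For small fixed $\delta$, the union bound over the net is summable in $n$. By Borel–Cantelli and the bound on $\|G_n\|$, almost surely

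$$\sqrt{\lambda_{\min}(G_n)}\ge\tfrac12\delta\underline\sigma_n\sqrt n-1\qquad\text{for all large }n.$$

Since $\sqrt n\,\underline\sigma_n^2\to\infty$, we have $\lambda_n^2/n\to\infty$, while $L_n\le C_1n$. Theorem 3 applies with $s=2$.

**(b)** Set $K_1=K_2=0$ and

$$K_{t+2}=K_{t+1}-2^{-t}t^{-1/4}[\epsilon_t],$$

where $\epsilon_t=X_{t+1}-2X_t$ and the brackets denote clipping at $\pm t$. This controller is regular, with $|K_t|\le2$. The gains converge to a limit $K_\infty$, and clipping occurs only finitely often.

Almost surely $2^{-t}X_t=\xi+O(t2^{-t})$, where $\xi=\sum_j2^{-j-1}\epsilon_j\ne0$. Hence, for $t\ge2$,

$$Q_t:=U_t-K_\infty X_t=\xi\rho_t+t^{-1/4}\zeta_t+O(2^{-t/2}),\qquad\rho_t=\sum_{j\ge t-1}2^{t-j}j^{-1/4}\epsilon_j.$$

The Gaussian variables $\rho_t$ satisfy $\mathbb E\rho_t^2\sim\frac{16}3t^{-1/2}$ and $\mathbb E\rho_t\epsilon_t=t^{-1/4}$. Their correlations with $\rho_{t'}$ and $\epsilon_{t'}$ decay geometrically in $|t-t'|$. The Gaussian fourth-moment formula therefore shows that:

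- $\sum\rho_t^2$, $\sum t^{-1/4}\rho_t\zeta_t$ and $\sum t^{-1/2}\zeta_t^2$ have variance $O(\log n)$;
- $\sum\rho_t\epsilon_t$ and $\sum t^{-1/4}\zeta_t\epsilon_t$ have variance $O(\sqrt n)$.

By Chebyshev's inequality,

$$n^{-1/2}\sum_{t\le n}Q_t^2\overset p\to2+\tfrac{32}3\xi^2,\qquad n^{-3/4}\sum_{t\le n}Q_t\epsilon_t\overset p\to\tfrac43\xi.\tag{7}$$

Now regress out $X_t$. Define

$$J_n=\sum Q_t^2-\frac{(\sum Q_tX_t)^2}{\sum X_t^2},\qquad N_n=\sum Q_t\epsilon_t-\frac{(\sum Q_tX_t)(\sum X_t\epsilon_t)}{\sum X_t^2}.$$

Geometric growth gives $\sum|X_t|=O((\sum X_t^2)^{1/2})$. Also $\max_{t\le n}(|Q_t|+|\epsilon_t|)=O(\log n)$. Both subtracted terms are thus $O(\log^2n)$, so $J_n$ and $N_n$ satisfy the limits in (7).

Let $w_n=(-\sum U_tX_t/\sum X_t^2,\,1)$, which converges to $(-K_\infty,1)$. Block inversion gives

$$V_n^{-1}=\frac{w_nw_n^\top}{J_n}+\frac{e_1e_1^\top}{\sum X_t^2},\qquad m_n=\frac{N_n}{J_n}w_n+o(1).$$

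Thus $\|\hat\beta_n\|$ and $\sqrt{\lambda_n}$ both have order $n^{1/4}$ in probability, and

$$\|V_n^{-1/2}\hat\beta_n\|\overset p\to(1+K_\infty^2)\,\frac{\tfrac43|\xi|}{(2+\tfrac{32}3\xi^2)^{3/2}}>0.$$

Apply Lemma 4 with $s=2$ and $\tau=1$ along almost surely convergent subsequences. ∎

## Appendix B Technical Lemmas

Let $\ell_n(h)=h^\top S_n-\frac12h^\top V_nh$. For any finite measure $\nu$, the process $\int e^{\ell_n(h)}\nu(dh)$ is a nonnegative martingale, so it is almost surely bounded. The first lemma is the standard consequence of this fact [1, 6].

**Lemma 1.** *If $\mathrm G(r,\gamma)$ holds almost surely, then $\limsup_n\|m_n\|^2/\lambda_n^{r-1}\le\Gamma$ almost surely.*

*Proof.* Taking $\nu=\mathcal N(0,I)$ gives $S_n^\top(I+V_n)^{-1}S_n\le\log\det(I+V_n)+C$. Since $I+V_n\preceq(1+1/\lambda_n)V_n$, for large $n$,

$$\lambda_n\|m_n\|^2\le S_n^\top V_n^{-1}S_n\le(1+1/\lambda_n)\big(dL_n+\log(1+\lambda_n)+C\big)\le(\Gamma+o(1))\lambda_n^r.\qquad∎$$

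The next lemma uses a martingale evaluated at a shrunken parameter. This is related to the square-root likelihood argument of Walker and Hjort [19].

**Lemma 2.** *Let $\pi\in L^q$ with $1\le q<\infty$, and put $\theta=q/(q+1)$. Almost surely there is $C<\infty$ such that, whenever $V_n\succ0$ and $\rho>0$,*

$$\int_{B(\rho)^c}\pi\varphi_n\le C\exp\Big\{\frac{\log\det V_n-\theta\rho^2\lambda_n}{2q}\Big\}.$$

*Proof.* The martingale $M_n=\int\pi(\beta_0+h)^qe^{\ell_n(\theta h)}dh$ is almost surely bounded. Write $\|h\|_V^2=h^\top V_nh$. Expanding the squares and using $\theta(1+1/q)=1$ gives

$$-\tfrac12\|h-m_n\|_V^2=\frac{\ell_n(\theta h)}q-\frac{\theta}{2q}\|h\|_V^2-\tfrac12\|\theta h-m_n\|_V^2.$$

On $\{\|h\|>\rho\}$ we have $\|h\|_V^2\ge\rho^2\lambda_n$. Let $q'$ be the conjugate exponent of $q$. Hölder's inequality bounds the integral by

$$(\det V_n)^{1/2}\,e^{-\theta\rho^2\lambda_n/(2q)}\,M_n^{1/q}\,\big\|e^{-\frac12\|\theta h-m_n\|_V^2}\big\|_{L^{q'}(dh)}.$$

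The last factor is a constant times $(\det V_n)^{-1/(2q')}$, including when $q'=\infty$. ∎

For Algorithm 1 at time $n$, let $k_i$ be the number of observations of type $i$. Abbreviate $\bar z_i=\bar z_{i,k_i}$ and $\bar\epsilon_i=\bar\epsilon_{i,k_i}$. Define $w_n=(-\bar z_1,\dots,-\bar z_d,1)$ and

$$J_n=\sum_{i\le d}\sum_{k\le k_i}(z_{i,k}-\bar z_i)^2,\qquad N_n=\sum_{i\le d}\sum_{k\le k_i}(z_{i,k}-\bar z_i)\epsilon_{i,k},$$

$$\Sigma_1=\sum_{2\le k\le n/d}\frac{c_k}k,\qquad \Sigma_2=\sum_{2\le k\le n/d}\frac{c_k^2}k.$$

**Lemma 3 (Steering).** *Run Algorithm 1 in one of two ways:*

- *without holding, and with $\sum_kc_k^2/k=\infty$;*
- *with the blocks (5), a constant positive gain on steering rounds, and $c_k=0$ on holding rounds.*

*Under $\varphi_n$, with $h=\beta-\beta_0$, the variables $h_p$ and $h_i+\bar z_ih_p$, $i\le d$, are independent with laws $\mathcal N(N_n/J_n,1/J_n)$ and $\mathcal N(\bar\epsilon_i,1/k_i)$. Equivalently,*

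$$V_n^{-1}=\frac{w_nw_n^\top}{J_n}+\sum_{i\le d}\frac{e_ie_i^\top}{k_i},\qquad m_n=\frac{N_n}{J_n}w_n+\sum_{i\le d}\bar\epsilon_ie_i.\tag{8}$$

*The covariates are uniformly bounded. For a deterministic $C$,*

$$|\bar z_{i,l}-\bar z_{i,k}|\le Ck^{-1/2}\log k\qquad(l\ge k\ge2),\tag{9}$$

*so $w_n$ converges to a limit $w$. Almost surely,*

$$L_n\sim\log n,\qquad\lambda_n\sim\frac{J_n}{\|w_n\|^2}\sim d\,\Sigma_2,\qquad\|w_n\|\frac{N_n}{J_n}\sim\frac{\Sigma_1}{\Sigma_2}.\tag{10}$$

*With holding, we also have*

$$|\bar z_{i,b_j}-g_{i,j}|\le b_j^{-1/2}.\tag{11}$$

*Proof.* The description of $\varphi_n$ follows from the identities

$$h^\top V_nh=\sum_ik_i(h_i+\bar z_ih_p)^2+J_nh_p^2,\qquad h^\top S_n=\sum_ik_i\bar\epsilon_i(h_i+\bar z_ih_p)+N_nh_p.$$

*Deterministic bounds.* Put $u_{i,k}=z_{i,k}-\bar z_{i,k-1}$. For $a_j\le k\le b_j$,

$$g_{i,j}-\bar z_{i,k}=\frac{a_j}k(g_{i,j}-\bar z_{i,a_j}).$$

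This proves (11). It also gives $|u_{i,k}|\le\sqrt{a_j}/(2(k-1))$ on the holding block, so the sum of $u_{i,k}^2$ over that block is at most $1/2$.

In either kind of round, $|u_{i,k}|\le C\omega_{k-1}k^{-1/2}\log k$. Since $\bar z_{i,k}-\bar z_{i,k-1}=u_{i,k}/k$, we get

$$\omega_k\le\omega_{k-1}(1+Ck^{-3/2}\log k).$$

So $\omega_k$ and the covariates are bounded by deterministic constants, and summing the increments gives (9). Also $k_1\le\lambda_{\max}(V_n)\le Cn$, so $L_n\sim\log n$.

*Asymptotics.* The usual updating formulas for sample variances and covariances give

$$J_n=\sum_i\sum_{2\le k\le k_i}\frac{k-1}k\,u_{i,k}^2,\qquad N_n=\sum_i\sum_{2\le k\le k_i}\frac{k-1}k\,u_{i,k}(\epsilon_{i,k}-\bar\epsilon_{i,k-1}).$$

Almost surely clipping occurs only finitely often, and $\omega_k\to\|w\|$. By Lemma 6, steering rounds contribute $(1+o(1))\,d\|w\|^2\Sigma_2$ to $J_n$. They contribute $(1+o(1))\,d\|w\|\Sigma_1$ to the part of $N_n$ involving $-u_{i,k}\bar\epsilon_{i,k-1}$.

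When holding is used, $\Sigma_1\asymp\Sigma_2\asymp\log n$, and there are $O(\sqrt{\log n})$ blocks by time $n$. They contribute $O(\sqrt{\log n})$ to $J_n$. By Cauchy–Schwarz and Lemma 6, they contribute $O((\log n)^{3/4})$ to the same part of $N_n$. Both contributions are negligible.

The remaining part of $N_n$ is a martingale with predictable variation at most $J_n$. By the martingale strong law it is $o(J_n)$, hence $o(\Sigma_1)$ because the gains are bounded. Thus

$$J_n\sim d\|w\|^2\Sigma_2,\qquad N_n\sim d\|w\|\Sigma_1.$$

Finally, $J_n=O(\log n)$ and $k_i\sim n/d$, so (8) gives $\lambda_n\sim J_n/\|w_n\|^2$. This proves (10). ∎

**Lemma 4 (Residual shift).** *Let $\pi$ be the prior of Theorem 4. Along any sequence with $\lambda_n\to\infty$ and $\|\hat\beta_n\|^{s-1}=O(\sqrt{\lambda_n})$,*

$$D_n(\pi)-\operatorname{erf}\Big(\frac{\eta_n}{2\sqrt2\,\tau^s}\Big)\to0,\qquad\eta_n=\|\hat\beta_n\|^{s-2}\|V_n^{-1/2}\hat\beta_n\|.$$

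*Proof.* Let $\psi(\beta)=\|\beta\|^s/(s\tau^s)$ and $\mu_n=V_n^{-1/2}\nabla\psi(\hat\beta_n)$. Then $\|\mu_n\|=\eta_n/\tau^s$ is bounded. Write

$$\psi(\hat\beta_n+V_n^{-1/2}z)=\psi(\hat\beta_n)+\mu_n^\top z+\Delta_n(z).$$

Convexity gives $\Delta_n\ge0$. For $\|h\|\le1$,

$$\|\nabla\psi(\beta+h)-\nabla\psi(\beta)\|\le C(1+\|\beta\|)^{(s-2)_+}.$$

Hence, for fixed $z$ and large $n$,

$$\Delta_n(z)\le C\|z\|(1+\|\hat\beta_n\|)^{(s-2)_+}/\sqrt{\lambda_n}\to0.$$

The posterior law of $z=V_n^{1/2}(\beta-\hat\beta_n)$ has density proportional to $e^{-\Delta_n}$ with respect to $\mathcal N(-\mu_n,I)$. By (2) and dominated convergence, its distance from $\mathcal N(-\mu_n,I)$ tends to zero. The distance between $\mathcal N(-\mu_n,I)$ and $\mathcal N(0,I)$ is $\operatorname{erf}(\|\mu_n\|/(2\sqrt2))$. ∎

**Lemma 5 (Sharp directional bound).** *Let $r>1$. Suppose $\sup_t\|x_t\|<\infty$ and $\mathrm G(r,\gamma)$ hold almost surely. For every fixed unit vector $v$, with $J_n(v)=1/(v^\top V_n^{-1}v)$,*

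$$\limsup_n\frac{|v^\top m_n|}{J_n(v)^{(r-1)/2}}\le\frac{2\sqrt{r\Gamma}}{r+1}\qquad\text{almost surely.}$$

*Proof.* Rotate coordinates so that $v=e_p$, and write $x_t=(x_t',x_{t,p})$.

*Recursive residuals.* Put

$$P_n=I_d+\sum_{t\le n}x_t'x_t'^\top,\qquad f_t=1+x_t'^\top P_{t-1}^{-1}x_t'=\frac{\det P_t}{\det P_{t-1}}.$$

For a real sequence $(\alpha_t)$, define

$$\tilde\alpha_t=f_t^{-1/2}\Big(\alpha_t-x_t'^\top P_{t-1}^{-1}\sum_{j<t}x_j'\alpha_j\Big).$$

The standard recursive residual identity [2], which follows by induction from the Sherman–Morrison formula, is

$$\sum_{t\le n}\tilde\alpha_t^2=\sum_{t\le n}\alpha_t^2-\Big\|P_n^{-1/2}\sum_{t\le n}x_t'\alpha_t\Big\|^2.\tag{12}$$

Let $u_t$ be the residual of the sequence $(x_{t,p})$, and let $\tilde\epsilon_t$ be that of $(\epsilon_t)$. Set

$$\tilde J_n=\sum_{t\le n}u_t^2,\qquad\tilde N_n=\sum_{t\le n}u_t\tilde\epsilon_t,\qquad W_n=V_n+I-vv^\top.$$

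When $V_n\succ0$, identity (12), its polarization and block inversion give

$$\tilde J_n=\frac1{v^\top W_n^{-1}v},\qquad \frac{\tilde N_n}{\tilde J_n}=v^\top W_n^{-1}S_n.$$

We record three consequences.

- Since $V_n\preceq W_n\preceq(1+1/\lambda_n)V_n$, we have $\tilde J_n\sim J_n(v)$ and $\tilde J_n\ge\lambda_n$.
- Since $W_t\preceq(1+\|x_t\|^2/\lambda_{t-1})W_{t-1}$, we have $\tilde J_t/\tilde J_{t-1}\to1$.
- We have $|\tilde N_n/\tilde J_n-v^\top m_n|\le\|m_n\|/\lambda_n$, which is $o(J_n(v)^{(r-1)/2})$ by Lemma 1.

It therefore suffices to bound $\tilde N_n/\tilde J_n^{(r+1)/2}$.

*A martingale with an increasing tilt.* Fix $\Gamma'>\Gamma$ and put

$$\xi_t=\sqrt{r\Gamma'}\,(1+\tilde J_t)^{(r-1)/2}.$$

Both $u_t$ and $\xi_t$ are known before $\epsilon_t$ is drawn. Let $q_t$ be the Gaussian density with variance $f_t$ and mean

$$x_t'^\top P_{t-1}^{-1}\sum_{j<t}x_j'\epsilon_j+\xi_tu_t\sqrt{f_t}.$$

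With $\phi$ the standard normal density, $M_n=\prod_{t\le n}q_t(\epsilon_t)/\phi(\epsilon_t)$ is a nonnegative martingale. By (12), $\sum\tilde\epsilon_t^2\le\sum\epsilon_t^2$. Hence

$$\log M_n=\tfrac12\sum_{t\le n}\big[\epsilon_t^2-(\tilde\epsilon_t-\xi_tu_t)^2\big]-\tfrac12\log\det P_n\ge Y_n-\tfrac12\log\det P_n,$$

where

$$Y_n=\sum_{t\le n}\big(\xi_tu_t\tilde\epsilon_t-\tfrac12\xi_t^2u_t^2\big).$$

For large $n$,

$$\log\det P_n\le d\log(1+e^{L_n})\le\Gamma'\lambda_n^r\le\Gamma'\tilde J_n^r.$$

Since $M_n$ is bounded, almost surely $Y_n\le C+\frac12\Gamma'\tilde J_n^r$ for every $n\geq1$.

*Summation by parts.* The weights $1/\xi_t$ are positive and nonincreasing. So $\sum_{t\le n}(Y_t-Y_{t-1})/\xi_t$ is a combination of $Y_1,\dots,Y_n$ with nonnegative coefficients. Substituting the bound on each $Y_t$ gives

$$\tilde N_n\le\frac12\sum_{t\le n}\xi_t(\tilde J_t-\tilde J_{t-1})+\frac{\Gamma'}2\sum_{t\le n}\frac{\tilde J_t^r-\tilde J_{t-1}^r}{\xi_t}+\frac C{\xi_1}.$$

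Because $\tilde J_t\to\infty$ and $\tilde J_t/\tilde J_{t-1}\to1$, each of the first two terms is asymptotic to

$$\frac{\sqrt{r\Gamma'}}2\int_0^{\tilde J_n}a^{(r-1)/2}\,da=\frac{\sqrt{r\Gamma'}}{r+1}\,\tilde J_n^{(r+1)/2}.$$

Let $\Gamma'\downarrow\Gamma$ along a sequence, and repeat the argument with $-v$. ∎

**Lemma 6.** *Let $\bar\epsilon_k$ be the running averages of independent standard Gaussians. Let $\alpha_k\ge0$ be bounded and deterministic, with $H_K=\sum_{k\le K}\alpha_k/k\to\infty$. Then $\sum_{k\le K}\alpha_k\bar\epsilon_k^2\sim H_K$ almost surely.*

*Proof.* The sum has mean $H_K$. Since $\operatorname{Cov}(\bar\epsilon_k^2,\bar\epsilon_l^2)=2/\max(k,l)^2$, its variance is at most

$$2\sum_{k\le K}\alpha_k^2\sum_{l\ge1}\frac1{\max(k,l)^2}\le4\|\alpha\|_\infty H_K.$$

Let $K_j$ be the first index with $H_{K_j}\ge j^2$. Chebyshev's inequality and Borel–Cantelli give the conclusion along $K_j$. The sums are nondecreasing and $H_{K_{j+1}}/H_{K_j}\to1$, so it holds along the full sequence. ∎
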